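# The largest solid angle of a class of gradients with an exact convex relaxation on the unitary group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaubert, Qu and Sridharan proved that a minimum of affine functions has the same maximum over the unitary group as over its convex hull when the gradients have the form $P-P_0$, with $P$ unitary and $P_0$ a fixed unitary matrix. These gradients generate a rotated copy of the cone of accretive matrices. We prove that, for every $n$, this cone has the largest solid angle among all cones of gradients for which the relaxation is exact with any number of affine pieces and any constant terms. The maximizer is unique up to rotations and null sets, and its solid angle is $3^{-n^2/2+o(n^2)}$. This exponent cannot be improved by allowing a relative error that tends to zero, on $U(n)$ or on $SU(n)$. We also obtain the largest Gaussian measure of a convex set of invertible matrices. All the results have real analogues.

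## 1. Introduction

**1.1. Main results.** We treat complex matrices ($\beta=2$) and real matrices ($\beta=1$) together. Let $\mathbb M_n$ be the space of $n\times n$ matrices, $U(n)$ its unitary (or orthogonal) group, and $B(n)=\operatorname{conv}U(n)$ the set of contractions. We use the normalized inner product $\langle A,X\rangle=\frac1n\operatorname{Re}\operatorname{tr}(A^*X)$, with norm $\|\cdot\|_2$. Consider the functions
$$\phi(X)=\min_{1\le i\le m}\ \langle A_i,X\rangle+c_i .\tag{1}$$
It was shown in [GQS16] that $\max_{B(n)}\phi=\max_{U(n)}\phi$ when $A_i=P_i-P_0$ with $P_0,\dots,P_m\in U(n)$. We determine how large a set of gradients such a theorem can cover.

A *class* is a measurable set $\mathcal G\subset\mathbb M_n$ that is stable under positive scaling. It need not be convex. We call it *$\varepsilon$-exact* if
$$\max_{B(n)}\phi\ \le\ \max_{U(n)}\phi+\varepsilon\max_i\|A_i\|_2\tag{2}$$
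for all $m$, all $A_1,\dots,A_m\in\mathcal G$ and all real $c_i$. We call it *exact* when $\varepsilon=0$. Since $|\langle A,X\rangle|\le\|A\|_2$ on $B(n)$, the number $\varepsilon$ is a relative error. We measure a class by its *solid angle*, the fraction of the unit sphere that it occupies. This is also its measure $\gamma(\mathcal G)$ under an isotropic Gaussian law.

Exactness passes from a set of gradients to the closed convex cone that it generates. For the gradients of [GQS16], this cone is $-P_0\mathcal A$, where
$$\mathcal A=\{A\in\mathbb M_n: A+A^*\succeq0\}$$
is the accretive cone. Its solid angle is the probability $p_n$ that a matrix of the Gaussian unitary (or orthogonal) ensemble is positive definite, and $p_n=3^{-\beta n^2/4+o(n^2)}$.

Theorem 3.1 states that, for every $n$,
$$\gamma(\mathcal G)\le p_n\qquad\text{for every exact class }\mathcal G .\tag{3}$$
Up to null sets, equality holds only for the cones $V\mathcal A$ with $V\in U(n)$. Theorem 4.1 states that an approximate version of the theorem of [GQS16] cannot do better on the exponential scale:
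$$\gamma(\mathcal G_n)\le 3^{-\beta n^2/4+o(n^2)}\qquad\text{if $\mathcal G_n\subset\mathbb M_n$ is $\varepsilon_n$-exact and }\varepsilon_n\to0 .\tag{4}$$
No rate of convergence is required of $\varepsilon_n$.

**1.2. Motivation from max-plus pruning.** When McEneaney's method [McE07] is applied to quantum gate synthesis [SMGJ14], one tests whether a basis function can be discarded by maximizing a function (1) over $SU(n)$. The gradients are differences of gradients of basis functions. It is therefore natural to seek richer families of basis functions for which this test is still a convex program.

Example 2.1 of [GQS16] rules out one such extension, to gradients $P_i-Q_i$ with both terms varying. Remark 2.2 of that paper leaves open the existence of exact convex relaxations over $SU(n)$ and $SO(n)$. The bounds (3) and (4) apply to every extension defined by a condition on the individual gradients. Corollary 4.1 carries (4) over to $SU(n)$ and $SO(n)$, whatever convex set containing the group is used in the relaxation.

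**1.3. Discussion of the results.** A convex cone with nonempty interior is exact precisely when its interior contains no singular matrix (Proposition 2.2). Thus (3) solves an extremal problem in matrix analysis: *the largest Gaussian measure of a convex set of invertible matrices is $p_n$.*

The closest earlier results that we know concern other kinds of maximality. Cones defined by a common Lyapunov inequality, such as the interior of $\mathcal A$, are maximal *under inclusion* among open convex cones of invertible matrices; see Cohen and Lewkowicz [CL97] and Ando [And01]. This does not compare them with the exact cones that they do not contain (Example 2.2). Ramachandran, Shu and Wang [RSW24, Theorem 7] bound the *dimension* of a convex linear image of $SO(n)$ by $\binom n2$, which concerns linear subspaces of gradients. We have not found a bound of type (3) or (4) in the literature.

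To prove (3), we rotate the cone until its barycenter is positive definite, and compare it with its section by the Hermitian matrices. Comparing a convex set with a section through its barycenter is an idea of Spingarn [Spi93] and of Milman and Pajor [MP00]. We add a remainder term in the manner of Maurey [Mau91].

Most of the work goes into (4). There the Hermitian section may contain matrices with many negative eigenvalues. We show that each of them yields directions in which the convex set is thin, and that there are too few such directions to account for a significant part of the section.

Our bounds concern the solid angle, so they do not constrain classes of measure zero. They use the freedom to take many affine pieces. We do not give an explicit rate in (4).

**1.4. Summary of notation and cited results.** We write $\tau=\frac1n\operatorname{Re}\operatorname{tr}$, $|A|=(A^*A)^{1/2}$ and $\|A\|_1=\tau(|A|)$. The operator norm is $\|A\|$. Distances between matrices refer to $\|\cdot\|_2$. The unit balls of $\|\cdot\|_1$ and $\|\cdot\|_2$ are $B_1(n)$ and $B_2(n)$. The *corank* of $A$ is $\dim\ker A$, and $\operatorname{sgn}0=1$.

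The probability measures $\gamma$ on $\mathbb M_n$ and $\gamma_{\rm h}$ on the space $\mathbb H_n$ of Hermitian matrices have densities proportional to $\exp(-n^2\|A\|_2^2/2)$. The letter $C$ denotes absolute constants, and $C_\theta$ constants depending only on $\theta$. We use four published results.

**(F1)** The Prékopa–Leindler inequality [Pré73]. Let $t_i>0$ with $\sum t_i=1$. If nonnegative measurable functions satisfy $u(\sum t_ix_i)\ge\prod u_i(x_i)^{t_i}$ for all $x_i$, then $\int u\ge\prod(\int u_i)^{t_i}$.

**(F2)** For $S,T\succeq0$, one has $\|S-T\|_2^2\le\|S^2-T^2\|_1$ [PS70].

**(F3)** $\operatorname{vol}B(q)\ge C^{-q^2}\operatorname{vol}B_2(q)$ and $\operatorname{vol}B_1(q)\le C^{q^2}\operatorname{vol}B_2(q)$ [SR84].

**(F4)** Under $\gamma_{\rm h}$, the empirical spectral measure satisfies a large deviation principle with speed $n^2$ and a good rate function [BAG97]. The minimum of this function over measures on $[0,\infty)$ is $\frac\beta4\log3=-\lim n^{-2}\log p_n$ [DM08]; see also [BG13, DS17].

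## 2. Exact classes and invertible matrices

**Lemma 2.1.** *A class $\mathcal G$ is $\varepsilon$-exact if and only if, for every $X\in B(n)$, there is $U\in U(n)$ such that*
$$\langle A,U-X\rangle\ge-\varepsilon\|A\|_2\qquad\text{for all }A\in\mathcal G.\tag{5}$$

*Proof.* Applying (5) to a maximizer of $\phi$ on $B(n)$ gives (2). Conversely, take finitely many $A_i\in\mathcal G$ of norm one, and put $c_i=-\langle A_i,X\rangle$. Then $\phi(X)=0$, so (2) gives a unitary $U$ satisfying (5) for these $A_i$. Compactness of $U(n)$ finishes the proof. □

For $\varepsilon=0$ no normalization is needed, so the argument applies to any set of gradients. By (5), exactness then extends to the closed convex cone generated by that set.

**Lemma 2.2.** *Let $A=V|A|$ with $V\in U(n)$, and let $X\in B(n)$. Then both $\|(X-V)|A|^{1/2}\|_2^2$ and $\||A^*|^{1/2}(X-V)\|_2^2$ are at most $2(\|A\|_1-\langle A,X\rangle)$.*

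*Proof.* We have $(X-V)^*(X-V)\preceq 2I-V^*X-X^*V$. Multiply by $|A|$ and apply $\tau$. The second bound is the first one applied to $A^*=V^*|A^*|$ and $X^*$. □

In particular, $\max_{B(n)}\langle A,\cdot\rangle=\|A\|_1$, and every maximizer agrees with $V$ on $(\ker A)^\perp$.

**Proposition 2.1.** *Let $K$ be a nonempty convex set of matrices of corank at most $k$. For every $X\in B(n)$, there is $U\in B(n)$ such that $\operatorname{rank}(I-U^*U)\le k$ and $\langle A,U-X\rangle\ge0$ for all $A\in K$.*

*Proof.* The contractions satisfying the rank condition form a compact set, so it suffices to treat finitely many $A_i\in K$. The function $\sum_i\alpha_i\langle A_i,U-X\rangle$, minimized over probability vectors $\alpha$ and maximized over $U\in B(n)$, has a saddle point $(\alpha,U)$. Its value is nonnegative because $X\in B(n)$. Hence $\langle A_i,U-X\rangle\ge0$ for all $i$.

Moreover, $U$ maximizes $\langle A,\cdot\rangle$ for $A=\sum\alpha_iA_i\in K$. It is therefore isometric on $(\ker A)^\perp$, so the positive semidefinite matrix $I-U^*U$ vanishes there. □

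**Proposition 2.2.** *A convex cone with nonempty interior is exact if and only if its interior consists of invertible matrices.*

*Proof.* Sufficiency follows from Proposition 2.1 with $k=0$ and Lemma 2.1. Conversely, suppose that an exact cone has a singular interior point $A=V|A|$. Let $\Pi$ be the orthogonal projection onto $\ker A$, let $X=V(I-\Pi)$, and take $U$ from (5).

The linear form $\langle\cdot,U-X\rangle$ is nonnegative on the cone. It is nonpositive at the interior point $A$, since $\langle A,X\rangle=\|A\|_1$. Hence it is zero, and $U=X$. This is impossible because $X$ is singular. □

**Example 2.1.** If $A+A^*\succ0$, then $A$ is invertible. Thus every cone $V\mathcal A$ with $V\in U(n)$ is exact. A matrix $Y$ satisfies $\langle I-P,Y\rangle\ge0$ for all $P\in U(n)$ exactly when $\tau(Y)=\|Y\|_1$, that is, when $Y\succeq0$. By duality, the matrices $I-P$ generate the closed convex cone $\mathcal A$. The gradients $P-P_0$ therefore generate $-P_0\mathcal A$.

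**Example 2.2.** Let $n\ge2$. The cone defined by $\operatorname{Re}a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$ is exact, by diagonal dominance. It contains both $e_1(e_1+e_2)^*$ and $e_1(e_1-e_2)^*$. A nonzero matrix $uv^*$ is accretive only if $u$ and $v$ are parallel. Hence this cone is not contained in $T\mathcal AT'$ for any invertible $T,T'$.

## 3. The largest exact class

We begin with an inequality for sections. We use the standard fact that the mean of an integrable random vector in finite dimension is a finite convex combination of its values.

**Lemma 3.1.** *Let $E_1,E_2$ be Euclidean spaces with standard Gaussian measures $\gamma_1,\gamma_2$. Let $K\subset E_1\oplus E_2$ be open and convex, with Gaussian measure $v>0$. Let $\mu$ be the Gaussian measure conditioned on $K$, and let $(b_1,b_2)$ be its barycenter. Put $K_y=\{x:(x,y)\in K\}$ and $d(x)=\operatorname{dist}(x,K_{b_2})$. Then*
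$$v\,\exp\Big(\frac12\int d(x)^2\,d\mu(x,y)\Big)\le\gamma_1(K_{b_2}).$$

*Proof.* The barycenter lies in $K$, so $K_{b_2}$ is nonempty. Put $f(y)=\gamma_1(K_y)$. The second marginal of $\mu$ is $\nu=f\gamma_2/v$. Where $f(y)>0$, define
$$g(y)=\log f(y)+\frac1{2f(y)}\int_{K_y}d^2\,d\gamma_1 .$$
This function is $\nu$-integrable. Jensen's inequality gives $e^{g(y)}\le\int_{K_y}e^{d^2/2}\,d\gamma_1$.

Consider the random vector $(y,g(y))$ under $\nu$. There are finitely many points $y_i$ with $f(y_i)>0$, and positive weights $t_i$ of sum one, such that
$$b_2=\sum t_iy_i,\qquad \int g\,d\nu=\sum t_ig(y_i).$$
If $x_i\in K_{y_i}$, then $\bar x=\sum t_ix_i$ lies in $K_{b_2}$. Therefore
$$\sum t_i\big(|x_i|^2-d(x_i)^2\big)\ge\sum t_i\big(|x_i|^2-|x_i-\bar x|^2\big)=|\bar x|^2 .$$
By (F1),
$$\gamma_1(K_{b_2})\ge\prod_i\Big(\int_{K_{y_i}}e^{d^2/2}\,d\gamma_1\Big)^{t_i}\ge\exp\int g\,d\nu .$$
Finally, $\int g\,d\nu=v^{-1}\int f\log f\,d\gamma_2+\frac12\int d^2\,d\mu$. The first term is at least $\log v$, by convexity of $t\log t$. □

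**Theorem 3.1.** *For every $n\ge1$, every exact class $\mathcal G\subset\mathbb M_n$ satisfies $\gamma(\mathcal G)\le p_n$. Equality holds if and only if $\mathcal G$ is a subset of full measure of $V\mathcal A$ for some $V\in U(n)$.*

*More precisely, suppose that $\gamma(\mathcal G)>0$, and let $\mathcal C$ be the interior of $\operatorname{conv}\mathcal G$. There is $V\in U(n)$ such that, for $G$ of law $\gamma$,*
$$\gamma(\mathcal G)\le\gamma(\mathcal C)\le p_n\exp\Big(-\frac{n^2}2\,\mathbb E\big[\operatorname{dist}(G,V\mathcal A)^2\ \big|\ G\in\mathcal C\big]\Big).\tag{6}$$

*Proof.* The first inequality holds because the boundary of a convex set is null. The cone $\mathcal C$ is exact, so it consists of invertible matrices by Proposition 2.2. Its Gaussian barycenter belongs to it, and thus has the form $VH$ with $V\in U(n)$ and $H\succ0$. Left multiplication by $V^*$ preserves $\gamma$ and exactness, so we may assume that $V=I$.

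Apply Lemma 3.1, for the norm $n\|\cdot\|_2$, with $E_1=\mathbb H_n$ and $E_2$ the skew-Hermitian matrices. Here $b_2=0$, so the relevant section is $\mathcal C\cap\mathbb H_n$. This set is convex, contains $H\succ0$, and contains no singular matrix. By continuity of eigenvalues, all its elements are positive definite. Hence
$$\gamma_{\rm h}(\mathcal C\cap\mathbb H_n)\le p_n,\qquad \operatorname{dist}(G,\mathcal A)\le\operatorname{dist}\big(\tfrac12(G+G^*),\,\mathcal C\cap\mathbb H_n\big),$$
and (6) follows.

If $\gamma(\mathcal G)=p_n$, the expectation in (6) vanishes. Since $\mathcal C$ is open, this gives $\mathcal G\subset\overline{\mathcal C}\subset V\mathcal A$. The equality statement now follows from $\gamma(V\mathcal A)=p_n$. □

**Corollary 3.1.** *Every convex set of invertible matrices in $\mathbb M_n$ has $\gamma$-measure at most $p_n$. In particular, this holds for every convex set of Hurwitz stable matrices. The set $\{A:A+A^*\prec0\}$ attains the bound in both cases.*

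*Proof.* The positive multiples of the elements of such a set form an exact class, by Proposition 2.1 and Lemma 2.1. □

## 4. Classes with a small relative gap

Until the end of Proposition 4.1, we fix $n\ge3$ and an $\varepsilon$-exact class $\mathcal G$ with $\gamma(\mathcal G)\ge2e^{-n^2}$. Let $K$ be the interior of $\operatorname{conv}(\mathcal G\cap2B_2(n))$. Under $\gamma$, norm and direction are independent, and $\mathbb E\|G\|_2^2=\beta\le2$. Hence $\gamma(K)\ge\gamma(\mathcal G)/2\ge e^{-n^2}$. By Lemma 2.1,
$$\forall X\in B(n)\quad\exists U\in U(n)\quad\forall A\in K:\qquad\langle A,U-X\rangle\ge-2\varepsilon .\tag{7}$$
After a left multiplication by a unitary matrix, the Gaussian barycenter $H$ of $K$ is positive semidefinite. Lemma 3.1 gives
$$\gamma(\mathcal G)\le2\gamma_{\rm h}(K\cap\mathbb H_n).\tag{8}$$

Following [MP00], consider the symmetric convex set $\Lambda=(K-H)\cap(H-K)$, which lies in $2B_2(n)$. Lemma 3.1, applied to $K\times K$ with $E_1=\{(G,-G):G\in\mathbb M_n\}$, gives $\gamma(\sqrt2\Lambda)\ge\gamma(K)^2$. Since $\gamma(B_2(n))\le1$, the density of $\gamma$ is at most $e^{n^2/2}/\operatorname{vol}B_2(n)$. Therefore
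$$\operatorname{vol}\Lambda\ge C^{-n^2}\operatorname{vol}B_2(n).\tag{9}$$
We now replace $H$ by $H+\xi I$ with $\xi>0$ small, and redefine $\Lambda$ accordingly. Since $K$ is open and $\operatorname{vol}\Lambda$ is continuous in $H$, we keep $H\in K$ and (9), with a larger constant. Thus $H\succ0$ and $\tau(H)\le2$.

The first lemma counts the directions in which $\Lambda$ is thin. For $T\succ0$, write $\Lambda_T=T^{-1/2}\Lambda T^{-1/2}$.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $T\in\{I,H\}$ and $\alpha,R>0$. Suppose that every $Z$ in a set $\mathcal Z$ satisfies $\|Z\|_2\le R$ and $|\langle G,Z\rangle|\le\alpha$ for all $G\in\Lambda_T$. Then $\mathcal Z$ contains a $2\sqrt{\alpha R}$-net with at most $C_0^{n^2}$ points.*

*Proof.* We have
$$\Lambda+T^{1/2}B_2(n)T^{1/2}\subset3(I+T)^{1/2}B_2(n)(I+T)^{1/2}.$$
The right side has volume $3^{\beta n^2}\det(I+T)^{\beta n}\operatorname{vol}B_2(n)$, and $\det(I+T)\le3^n$. By (9) and a change of variables,
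$$\operatorname{vol}(\Lambda_T+B_2(n))\le C_0^{n^2}\operatorname{vol}\Lambda_T.$$

Suppose that $G+Z/R=G'+Z'/R$ with $G,G'\in\Lambda_T$ and $Z,Z'\in\mathcal Z$. Then
$$\|Z-Z'\|_2^2=R\langle G'-G,Z-Z'\rangle\le4\alpha R .$$
So points of $\mathcal Z$ at mutual distances greater than $2\sqrt{\alpha R}$ give disjoint translates $\Lambda_T+Z/R$ inside $\Lambda_T+B_2(n)$. A maximal family of such points is the required net. □

The next lemma replaces the invertibility used in Section 3. For $0<s\le1$, put $K^s=sH+(1-s)K$.

**Lemma 4.2.** *For $s,\rho\in(0,1]$, there is $h=h(s,\rho)\in(0,1)$, independent of $n$ and $\mathcal G$, with the following property. If $\varepsilon\le h$, then every $A\in K^s$ has fewer than $\rho n$ singular values in $[0,h]$.*

*Proof.* Suppose that $A=V|A|\in K^s$ has $q\ge\rho n$ such singular values. Let $\Pi$ be the corresponding spectral projection of $|A|$, and identify $\mathbb M_q$ with $\Pi\mathbb M_n\Pi$. For $W\in B(q)$, let $X_W=V(I-\Pi+W)$, take $U_W$ from (7), and put $Y_W=U_W-X_W$. Then $\|Y_W\|_2\le2$ and
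$$\langle A,Y_W\rangle\le\|A\|_1-\langle A,X_W\rangle=\tau\big(|A|(\Pi-W)\big)\le2h .$$
Since $A\in K^s$, (7) gives $s\langle H,Y_W\rangle\le4h$. Applying (7) to $H\pm G$, we get $|\langle G,Y_W\rangle|\le6h/s$ for all $G\in\Lambda$.

Put $r=14\sqrt{h/s}$, and assume $r\le1$. By Lemma 4.1, $B(q)$ can be divided into at most $C_0^{n^2}$ parts, within each of which $\|Y_W-Y_{W'}\|_2\le r$. Write
$$D_W=\Pi V^*U_W\Pi,\qquad F_W=(I-\Pi)V^*U_W\Pi .$$
Then $V^*Y_W\Pi=(D_W-W)+F_W$. For $W,W'$ in the same part, it follows that
$$\|(D_W-W)-(D_{W'}-W')\|_2\le r,\qquad\|F_W-F_{W'}\|_2\le r .$$
Since $|D_W|^2+|F_W|^2=\Pi$, we have $\||D_W|^2-|D_{W'}|^2\|_1\le2r$. By (F2), $\||D_W|-|D_{W'}|\|_2\le\sqrt{2r}$. The polar decomposition of $D_W$ now shows that the whole part containing $W'$ lies within distance $r+\sqrt{2r}\le3\sqrt r$ of
$$\{W'-D_{W'}+O|D_{W'}|:O\in U(q)\}.$$
This set is a $1$-Lipschitz image of $U(q)$.

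The group $U(q)$ has at most two components, and its dimension is at most $\beta q^2/2$. Its identity component is the image of the skew-Hermitian matrices in $\pi B_2(q)$ under the exponential map, which is $1$-Lipschitz on them. Hence $U(q)$ has a $\sqrt r$-net with at most $2(8/\sqrt r)^{\beta q^2/2}$ points, for the norm of $\mathbb M_q$ and so also for the smaller norm of $\mathbb M_n$.

Each part is therefore covered by this many balls of radius $4\sqrt r$ in the norm of $\mathbb M_n$. In the norm of $\mathbb M_q$, their radius is at most $4\sqrt{r/\rho}$. Comparing volumes by (F3), we obtain
$$C^{-q^2}\le2C_0^{n^2}\big(128\sqrt r/\rho\big)^{\beta q^2/2}.$$
Since $n\le q/\rho$, this fails when $r$ is small enough in terms of $\rho$. □

Fix $\theta\in(0,1)$. Let $\mathcal S$ be the set of $S\in K\cap\mathbb H_n$ that have more than $\theta n$ eigenvalues below $-\theta$. We show that every such $S$ nearly solves a linear equation whose coefficients are thin directions.

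**Lemma 4.3.** *There is $R=R(\theta)\ge1$ with the following property. Let $\kappa\in(0,1)$, and let $\varepsilon$ be small enough in terms of $\theta$ and $\kappa$. For $S\in\mathcal S$, put $M=H^{-1/2}SH^{-1/2}$. Then there are matrices $Z,Z',\Delta$ such that*
$$ZM+Z'=\Delta(I+|M|),\qquad\|\Delta\|_2\le R\sqrt\kappa,$$
$$\|Z\|_1\ge\theta/400,\qquad\|Z\|_2,\|Z'\|_2\le R,$$
*and $|\langle G,Z\rangle|,|\langle G,Z'\rangle|\le R\kappa$ for all $G\in\Lambda_H$.*

*Proof. Step 1: locating eigenvalues.* Put $a=\theta^2/8$, $h_1=h(1,\theta/8)$ and $L=16/(\theta h_1)$, and assume $\varepsilon\le h_1$.

Since $\tau(H)\le2$, at most $\theta n/4$ eigenvalues of $aH$ are $\ge\theta$. Hence $S+aH$ has at least $3\theta n/4$ negative eigenvalues. On the other hand, fewer than $\theta n/8$ eigenvalues of $H$ are $\le h_1$, by Lemma 4.2. At most $\theta n/8$ eigenvalues of $S$ are $\le-16/\theta$, because $\|S\|_1\le2$. Hence $S+LH$ has at most $\theta n/4$ nonpositive eigenvalues. By Sylvester's law of inertia, $M$ has at least $\theta n/2$ eigenvalues in $(-L,-a)$.

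Each of these eigenvalues is within $\kappa$ of a point $-(a+2\kappa i)$, where $i\ge0$ is an integer and $a+2\kappa i\le L+\kappa$. Keep the residue class of $i$ modulo $24$ that accounts for the most eigenvalues. This gives at most $L/\kappa$ numbers $\lambda_j\in[a,2L]$, at mutual distances at least $48\kappa$.

Put $A_j=M+\lambda_jI$. Let $\Pi_j$ and $\widetilde\Pi_j$ be the spectral projections of $|A_j|$ for $[0,\kappa]$ and $[0,24\kappa)$, and let $\delta_j=\tau(\Pi_j)$. The $\widetilde\Pi_j$ are mutually orthogonal, and
$$\theta/48\le\sum_j\delta_j\le1 .$$

*Step 2: a thin direction for each $j$.* Define $s\le1/2$ by $s/(1-s)=a/2$, and let $K'=H^{-1/2}K^sH^{-1/2}$. This convex set contains $I$, $(1-s)(M+\frac a2I)$, and $I\pm(1-s)G$ for all $G\in\Lambda_H$. Congruence preserves corank. By Lemma 4.2, for $\varepsilon$ small enough, the largest corank $k$ on $K'$ satisfies
$$k/n\le\kappa\theta/(2400L).$$

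Let $V_j=\operatorname{sgn}A_j$ and $X_j=V_j(I-\Pi_j)$. Take $U_j$ from Proposition 2.1, applied to $K'$ and $X_j$, and put $Y_j=U_j-X_j$. Then $\|Y_j\|\le2$ and
$$\|Y_j\|_2^2\ge\|U_j\Pi_j\|_2^2\ge\delta_j-k/n .\tag{10}$$
Since $\langle\cdot,Y_j\rangle\ge0$ on $K'$ and $\lambda_j\ge a$, we have $\langle A_j,Y_j\rangle\ge\frac a2\langle I,Y_j\rangle\ge0$. Thus both terms on the left of
$$\big(\|A_j\|_1-\langle A_j,U_j\rangle\big)+\langle A_j,Y_j\rangle=\tau(|A_j|\Pi_j)\le\kappa\delta_j$$
are nonnegative, and each is at most $\kappa\delta_j$. The bound on the second term gives
$$|\langle G,Y_j\rangle|\le2\langle I,Y_j\rangle\le4\kappa\delta_j/a\qquad(G\in\Lambda_H).\tag{11}$$
The bound on the first term, Lemma 2.2, and the identity $Y_j=(U_j-V_j)+V_j\Pi_j$ give
$$\|Y_j|A_j|^{1/2}\|_2^2,\ \ \||A_j|^{1/2}Y_j\|_2^2\ \le(1+\sqrt2)^2\kappa\delta_j\le6\kappa\delta_j .\tag{12}$$

Put $Y_j^0=\widetilde\Pi_jY_j\widetilde\Pi_j$. By (12), both $\|Y_j(I-\widetilde\Pi_j)\|_2^2$ and $\|(I-\widetilde\Pi_j)Y_j\|_2^2$ are at most $\delta_j/4$. Hence $\|Y_j-Y_j^0\|_2^2\le\delta_j/2$. With (10) and $\|Y_j^0\|_2^2\le4\tau(\widetilde\Pi_j)$, this yields
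$$\sum_j\|Y_j^0\|_2^2\ge\frac\theta{96}-\frac{Lk}{\kappa n}\ge\frac\theta{100},\qquad\sum_j\|Y_j\|_2^2\le5 .\tag{13}$$

*Step 3: adding the directions.* Let $\sigma_j$ be independent uniform signs, and put
$$Z=\sum\sigma_jY_j,\qquad Z'=\sum\sigma_j\lambda_jY_j,\qquad\Delta=\sum\sigma_jY_jA_j(I+|M|)^{-1}.$$
The required identity holds for all signs. By (11), so do the bounds on $\Lambda_H$, provided that $R\ge8L/a$. Since $A_j^2(I+|M|)^{-2}\preceq2L|A_j|$, (12) and (13) give
$$\mathbb E\|Z\|_2^2\le5,\qquad\mathbb E\|Z'\|_2^2\le20L^2,\qquad\mathbb E\|\Delta\|_2^2\le12L\kappa .$$
The matrix $Z^0=\sum\sigma_jY_j^0$ is block diagonal, so $\|Z^0\|\le2$. Therefore
$$\mathbb E\|Z\|_1\ge\tfrac12\mathbb E\langle Z^0,Z\rangle=\tfrac12\sum_j\|Y_j^0\|_2^2\ge\theta/200 .$$
By the Cauchy–Schwarz inequality, $\|Z\|_1\ge\theta/400$ with probability at least $(\theta/400)^2/5$. By Markov's inequality, the three required bounds in $\|\cdot\|_2$ fail with total probability at most $(5+20L^2+12L)/R^2$. For $R$ large in terms of $\theta$, some choice of signs satisfies all the conditions. □

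**Proposition 4.1.** *If $\varepsilon$ is small enough in terms of $\theta$ alone, then $\gamma_{\rm h}(\mathcal S)\le e^{-2n^2}$.*

*Proof.* We use Lemma 4.3 with a value of $\kappa$ chosen at the end. Its identity can be written
$$(Z-\Delta\operatorname{sgn}M)M+(Z'-\Delta)=0 .$$
Apply Lemma 4.1, with $T=H$, to the set of matrices $Z$ and to the set of matrices $Z'$ that arise as $S$ varies. Both nets have radius $2R\sqrt\kappa$. We obtain at most $C_0^{2n^2}$ pairs $(\hat Z,\hat Z')$, each with $\|\hat Z\|_1\ge\theta/400$ and $\|\hat Z\|_2\le R$. For every $S\in\mathcal S$, one of these pairs and some matrices $\Delta_1,\Delta_2$ satisfy
$$(\hat Z+\Delta_1)H^{-1/2}S+(\hat Z'+\Delta_2)H^{1/2}=0,\qquad\|\Delta_1\|_2,\|\Delta_2\|_2\le3R\sqrt\kappa,\qquad\|S\|_2\le2 .\tag{14}$$
We fix a pair and bound the probability of (14) when $S$ has law $\gamma_{\rm h}$.

Put $c=\theta/800$, $\rho=c^2/(3R^2)$ and $q=\lceil\rho n\rceil$. By the Cauchy–Schwarz inequality, at least $3\rho n$ singular values of $\hat Z$ are $\ge c$. Let $h_2=h(1,\rho)$, assume $\varepsilon\le h_2$, and let $Q$ be the spectral projection of $H$ for $(h_2,2/\rho]$. By Lemma 4.2 and $\tau(H)\le2$, the corank of $Q$ is at most $2\rho n$.

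Consequently, at least $q$ singular values of $\hat ZH^{-1/2}Q$ are $\ge c\sqrt{\rho/2}$. Its singular value decomposition provides a $q\times n$ matrix $D$ with $\|D\|\le C_\theta$, and an $n\times q$ isometry $J_1$ with range in $\operatorname{ran}Q$, such that
$$D\hat ZH^{-1/2}Q=J_1^* .$$
None of these objects depends on $S$.

Condition on $S-QSQ$. This matrix determines $(I-Q)S$ and is independent of $QSQ$. The space
$$\operatorname{ran}Q\cap\ker\big((I-Q)S\big)\cap(\operatorname{ran}J_1)^\perp$$
is now fixed, and its dimension is at least $n-4\rho n-q\ge q$. Choose an $n\times q$ isometry $J_2$ with range in this space. Then $SJ_2=QSJ_2$. Multiplying the equation in (14) by $D$ on the left and $J_2$ on the right gives
$$J_1^*SJ_2+D\hat Z'H^{1/2}J_2=-D\Delta_1H^{-1/2}QSJ_2-D\Delta_2H^{1/2}J_2 .$$
By Hölder's inequality, the normalized trace norm in $\mathbb M_q$ of the right side is at most
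$$\frac nq\,\|D\|\cdot3R\sqrt\kappa\,\big(2h_2^{-1/2}+\sqrt2\big)\le C_\theta\sqrt\kappa .$$
Thus $J_1^*SJ_2$ lies in a fixed translate of $C_\theta\sqrt\kappa\,B_1(q)$.

This matrix is an off-diagonal block of $QSQ$. Its $\beta q^2$ real coordinates are therefore independent Gaussians of variance $1/(2n)$. Since $n\le q/\rho$, its density is at most $C_\theta^{q^2}/\operatorname{vol}B_2(q)$. By (F3), the probability of (14) is at most $(C_\theta\sqrt\kappa)^{\beta q^2}$. Summing over the pairs, we get, once $C_\theta\sqrt\kappa\le1$,
$$\gamma_{\rm h}(\mathcal S)\le C_0^{2n^2}(C_\theta\sqrt\kappa)^{\beta\rho^2n^2}.$$
The constants $\rho$ and $C_\theta$ do not depend on $\kappa$. Choose $\kappa=\kappa(\theta)$ so that the right side is at most $e^{-2n^2}$. Then choose $\varepsilon\le h_2$ small enough for Lemma 4.3. □

**Theorem 4.1.** *For every $\eta>0$, there are $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$, every $\varepsilon$-exact class $\mathcal G\subset\mathbb M_n$ satisfies*
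$$\gamma(\mathcal G)\le3^{-\beta n^2/4}e^{\eta n^2}.$$

*Proof.* Let $p_n(\theta)$ be the $\gamma_{\rm h}$-probability of having at most $\theta n$ eigenvalues below $-\theta$. The sets of probability measures $\{\nu:\nu((-\infty,-\theta))\le\theta\}$ are weakly closed. As $\theta\downarrow0$, they decrease to the set of measures on $[0,\infty)$. The rate function in (F4) is good, so its minima over these sets tend to $\frac\beta4\log3$. We may therefore fix $\theta$ such that $p_n(\theta)\le3^{-\beta n^2/4}e^{\eta n^2/2}$ for large $n$.

Take $\varepsilon$ from Proposition 4.1. Either $\gamma(\mathcal G)<2e^{-n^2}$, or (8) gives
$$\gamma(\mathcal G)\le2p_n(\theta)+2e^{-2n^2}.$$
Since $\frac\beta4\log3<1$, both cases imply the claim for large $n$. □

This proves (4). We next pass to the special groups. Let $\Gamma(n)$ be $SU(n)$ in the complex case and $SO(n)$ in the real case.

**Corollary 4.1.** *Let $\varepsilon_n\to0$, let $D_n\supset\Gamma(n)$ be convex subsets of $\mathbb M_n$, and let $\mathcal G_n$ be classes. Suppose that every function (1) with gradients in $\mathcal G_n$ satisfies*
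$$\sup_{D_n}\phi\le\max_{\Gamma(n)}\phi+\varepsilon_n\max_i\|A_i\|_2 .$$
*Then $\gamma(\mathcal G_n)\le3^{-\beta n^2/4+o(n^2)}$. The exponent is attained by $\mathcal G_n=\mathcal A$, $D_n=B(n)$ and $\varepsilon_n=2/\sqrt n$.*

*Proof.* Multiplying one column by a scalar of modulus one moves any element of $U(n)$ into $\Gamma(n)$, by a distance at most $2/\sqrt n$. By convexity, every point of $B(n)$ is within $2/\sqrt n$ of $D_n$. Hence $\mathcal G_n$ is $(\varepsilon_n+2/\sqrt n)$-exact, and Theorem 4.1 applies. The same change of one column, together with Example 2.1, proves the last assertion. □

**Corollary 4.2.** *If $K_n\subset\mathbb M_n$ is convex and all its elements have corank at most $k_n=o(n)$, then $\gamma(K_n)\le3^{-\beta n^2/4+o(n^2)}$.*

*Proof.* The contraction given by Proposition 2.1 has at most $k_n$ singular values different from one. It is therefore within $\sqrt{k_n/n}$ of $U(n)$. By Lemma 2.1, the positive multiples of the elements of $K_n$ form a $\sqrt{k_n/n}$-exact class. □

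**Remark 4.1.** The condition $\varepsilon_n\to0$ in (4) cannot be replaced by a fixed small error. For $0<\varepsilon\le1$, consider the class of matrices at angle at most $\varepsilon/2$ from $\mathcal A$. It is $\varepsilon$-exact by Lemma 2.1, because $\|U-X\|_2\le2$. Define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=3^{-1/4}$. By the spherical isoperimetric inequality, the solid angle of this class is at least $\big(\sin(\vartheta+\varepsilon/2)\big)^{\beta n^2+o(n^2)}$. This exceeds $p_n$ by a factor exponential in $n^2$.
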